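# The approximation threshold of Clustered Set Covering on hereditary classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Clustered Set Covering Problem with at most $a$ subsets per cluster, for fixed $a$, on any class of set systems closed under submatrices, repetition of subsets and disjoint unions. Assuming the Unique Games Conjecture and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, we show that the best randomized approximation ratio, divided by $\ln a$, tends to a positive integer or to infinity as $a$ grows. The limit is at most twice the integrality gap of ordinary set covering on the class, and it is finite exactly when this gap is. In particular, the threshold is $(2+o(1))\ln a$ for totally unimodular matrices, against $(1+o(1))\ln a$ for intervals or disks.

**Key-words:** Set Covering, Fixed Costs, Integrality Gap, Inapproximability.

## 1 Problem statement

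An instance of the Set Covering Problem (SCP) is a 0/1 matrix with a row for each element, a column for each subset, and a cost $c_v\ge0$ for each column $v$. We identify a row with the set of columns where it has a 1, so the matrix is also a hypergraph whose vertices are the columns. A cover is a set of columns meeting every row. In the Clustered Set Covering Problem (Clustered-SCP) of Alfandari and Monnot [2], the columns are divided into clusters $\mathcal F_1,\dots,\mathcal F_K$, and a cover also pays $f_k\ge0$ for each cluster $\mathcal F_k$ that it uses.

Alfandari and Monnot obtain the ratio $(1+\epsilon)\frac{\mathrm e}{\mathrm e-1}(1+\ln q)$ when no cluster covers more than $q$ elements; see also Zhang [16] for two-level facility location. When the clusters have size at most a constant $a$, they reduce the problem to SCP. Call a nonempty set $S\subseteq\mathcal F_k$ a *bundle*, of cost $\bar c(S)=f_k+\sum_{v\in S}c_v$. Their reduction covers the rows by bundles. For a set $U$ of rows, its linear relaxation is

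$$\mathrm{LP}(U)=\min\Big\{\sum_S\bar c(S)z_S\ :\ z\ge0,\ \ z(e):=\sum_{S\cap e\ne\emptyset}z_S\ge1\ \text{ for } e\in U\Big\}.\tag{1}$$

This reduction does not preserve special structure, such as total unimodularity. The conclusion of [2] asks for classes of problems whose approximability survives the addition of fixed costs. We determine the loss for every class of the following kind.

**Definition 1.** *A class $\mathcal A$ of 0/1 matrices, taken up to permutations and not all zero, is* hereditary *if it is closed under deleting rows, deleting columns, duplicating columns and taking direct sums. Its* gap *$\rho(\mathcal A)$ is the supremum of the integrality gaps of the feasible weighted SCP instances with matrix in $\mathcal A$. Its* threshold *$\mathrm{thr}_{\mathcal A}(a)$ is the infimum of the constant ratios achievable in randomized polynomial time for Clustered-SCP with matrix in $\mathcal A$ and clusters of size at most $a$.*

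Duplication allows one subset to be offered by several clusters. For a hypergraph with edge weights $y$, let $d(v)$ be the weight of the edges containing $v$, and $d(v,w)$ the weight of those containing both $v$ and $w$.

**Definition 2.** *An $s$-uniform hypergraph with at least one edge is* $\eta$-scattered *if it has positive edge weights with $d(v,w)\le\eta\,d(v)$ for all $v\ne w$. An integer $s\ge1$ is* admissible *for $\mathcal A$ if $\mathcal A$ contains an $\eta$-scattered $s$-uniform hypergraph for every $\eta>0$. The* index *$t(\mathcal A)$ is the supremum of the admissible integers.*

The integer 1 is always admissible. Our main result, Theorem 13, is that

$$\mathrm{thr}_{\mathcal A}(a)/\ln a\longrightarrow t(\mathcal A)\qquad(a\to\infty),$$

assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$ and the Unique Games Conjecture (UGC). A proof of the UGC has been announced [12]. We keep it as a hypothesis; without it, we obtain the lower bound with $\max(1,t-1)$ in place of $t$.

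The earlier bounds in terms of $a$ that we know of are the following.

- Trevisan's theorem [14], combined with Lemma 1 of [2], gives the lower bound $(1-o(1))\ln a$ for every hereditary class.
- Adding $f_k$ to the cost of each column of $\mathcal F_k$ turns an $r$-approximation for SCP into an $ar$-approximation.
- Quasi-uniform sampling [15, 5] gives $O(\log a)$ for intervals. It requires few distinct short rows, which fails for totally unimodular matrices.

Transfers of LP guarantees within deletion-closed classes have also been studied for partial covering [9].

## 2 Some structural results

We begin with a second-moment estimate that will be used twice.

**Lemma 1.** *Consider a weighted $s$-uniform hypergraph and numbers $\omega_v$ with $d(v)\le\omega_v$ and $d(v,w)\le\eta\omega_v$ for $w\ne v$. Let $X$ contain each vertex $v$ independently with probability $p_v\ge p_0>0$. Put $\tilde y_e=y_e\prod_{v\in e}(1_X(v)/p_v)$ and $\tilde d(v)=\sum_{e\ni v}\tilde y_e$. Then $\mathbb E\tilde y_e=y_e$ and*

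$$\mathbb E\big|\tilde d(v)-d(v)1_X(v)/p_v\big|\le\omega_v\sqrt{s\eta/p_0^s}.$$

*Proof.* The first claim is immediate. Write $\tilde d(v)=D_v1_X(v)/p_v$, where $D_v=\sum_{e\ni v}y_e\prod_{w\in e\setminus v}(1_X(w)/p_w)$. Then $D_v$ has mean $d(v)$ and is independent of $1_X(v)$. The terms of two edges are independent unless the edges share a vertex other than $v$. Hence

$$\operatorname{Var}D_v\le p_0^{-s}\sum_{e\ni v}y_e\sum_{w\in e\setminus v}d(v,w)\le s\eta\,\omega_v^2/p_0^{s}.\qquad\square$$

The next proof transfers the labelling example of Aharoni, Holzman and Krivelevich [1] from complete partite hypergraphs to scattered ones.

**Theorem 2.** *Every hereditary class satisfies $t(\mathcal A)\le2\rho(\mathcal A)$.*

*Proof.* Suppose $\rho=\rho(\mathcal A)$ is finite, and let $s$ be admissible. Take an $\eta$-scattered $s$-uniform member of $\mathcal A$ with total edge weight 1, so that $\sum_vd(v)=s$.

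Fix $k\ge1$ and give the vertices independent uniform labels $L_v\in\{0,\dots,k\}$. Keep the rows whose labels sum to at least $sk/2$, delete the columns labelled 0, and set $c_v=d(v)$. The fractional cover $2L_v/(sk)$ has expected cost 1. An optimal cover $Z$, chosen as a function of the labels, therefore satisfies

$$\sum_vd(v)\Pr(v\notin Z)\ge s-\rho.\tag{2}$$

Order the vertices by nonincreasing degree. Let $T$ be an independent random sample of the vertices, with rate $p$. Let $\mathcal H_v$ record which vertices before $v$ lie in $T$, together with their labels and their membership in $Z$. For any initial segment $S$, the chain rule for mutual information gives

$$\sum_{v\in S}I(L_v;\mathcal H_v)\le\sum_{v\in S}I(L_v;Z\cap T\cap S\mid T,L_{<v})=I(L_S;Z\cap T\cap S\mid T)\le p|S|.$$

Summation by parts yields $\sum_vd(v)I(L_v;\mathcal H_v)\le ps$. Let $\tau_v$ be the total variation distance between the uniform law and the law of $L_v$ given $\mathcal H_v$. By the inequalities of Pinsker and Jensen,

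$$\sum_vd(v)\,\mathbb E\tau_v\le s\sqrt p.\tag{3}$$

Put $\gamma=(k+1)^{-2}$. Let $\theta_v$ be the largest $i$ with $\Pr(L_v=i,\ v\notin Z\mid\mathcal H_v)\ge\gamma$, and let $\theta_v=-sk$ if there is none. In the latter case $\Pr(L_v=0\mid\mathcal H_v)<\gamma$, so $\tau_v\ge1/(2k+2)$. In both cases,

$$\Pr(v\notin Z\mid\mathcal H_v)\le\frac{\theta_v+2}{k+1}+2s(k+1)\tau_v.\tag{4}$$

Call $v$ eligible if $v\in T$ and either $\theta_v<0$, or $L_v=\theta_v$ and $v\notin Z$. Given $\mathcal H_v$, this has probability at least $p\gamma$. Using a fresh coin, put an eligible $v$ into a set $X$ in such a way that $\Pr(v\in X\mid\mathcal H_v)=p\gamma$. Membership of the earlier vertices in $X$ is determined by $\mathcal H_v$ and the earlier coins. So $X$ is an independent sample with rate $p\gamma$, and $1_X(v)$ is independent of $\theta_v$.

Every edge $e\subseteq X$ has $\sum_{v\in e}\theta_v<sk/2$. This is clear if some $\theta_v$ is negative. Otherwise the $\theta_v$ are the labels of $e$, and $e$ misses $Z$, so $e$ was not kept. Multiplying by $\tilde y_e$ and summing gives $\mathbb E\sum_v\theta_v\tilde d(v)\le sk/2$. By Lemma 1,

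$$\sum_vd(v)\,\mathbb E\theta_v\le sk/2+s^2k\sqrt{s\eta/(p\gamma)^s}.$$

Combine this with (2)–(4), and let $\eta\to0$, then $p\to0$, then $k\to\infty$. We obtain $s-\rho\le s/2$. $\square$

**Corollary 3.** *The index equals:*

1. *1 for covering points by intervals, or by disks in the plane;*
2. *2 for totally unimodular matrices, and for balanced matrices;*
3. *$\delta$ for set systems in which each element lies in at most $\delta$ distinct subsets.*

*Proof.* In case 1, for fixed $s$, any $n$ columns determine $O(n)$ distinct rows with $s$ ones (see [5]). So every $s$-uniform member with an edge has a non-isolated vertex lying in $O(1)$ distinct edges. For $s\ge2$, this bounds $\eta$ away from 0.

In case 2 the gap is 1 [7], so $t\le2$ by Theorem 2. Both classes contain the graph $K_{n,n}$, which is $1/n$-scattered.

In case 3, complete $\delta$-uniform hypergraphs show that $\delta$ is admissible. For $\eta<1$, an edge of an $\eta$-scattered hypergraph cannot contain two identical columns, so no larger integer is admissible. $\square$

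Before proving the lower bound in section 4, we need a gadget built from scattered hypergraphs.

## 3 Construction of a connector

Fix a hereditary class $\mathcal A$, an admissible $s$, a number $0<\epsilon<1/6$, and a number $p$ such that $1/p\ge2$ is an integer. Let $P$ be a disjoint union of sets $P_0,\dots,P_{\Lambda-1}$ with $|P_\ell|=2^\ell N$. We call $\ell$ the *scale* of the points of $P_\ell$.

**Definition 3.** *An* $(\epsilon,p)$-connector *is an $s$-partite $s$-uniform hypergraph $\Gamma$, with a map $\pi$ from its vertices to $P$, that has the following property. Let $(U_u)_{u\in V}$ be a finite family of subsets of $P$ such that $|U_u\cap P_\ell|\ge2p|P_\ell|$ for at least a fraction $4\epsilon$ of the pairs $(u,\ell)$. Then there is $V'\subseteq V$, with $|V'|\ge\epsilon|V|$, such that for all $u_1,\dots,u_s\in V'$ some edge $(v_1,\dots,v_s)$ satisfies $\pi(v_i)\in U_{u_i}$ for every $i$. The* load *is the largest size of a fibre of $\pi$.*

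We attach gadgets to random points, as in the random matching technique of Guruswami and Lee [8]. The difficulty is to achieve load $O(\log(1/p))$, since a load polynomial in $1/p$ would spoil the leading constant. The scales are needed because the degrees of a scattered hypergraph may be very unequal.

**Templates.** Take an $\eta$-scattered $s$-uniform member of $\mathcal A$ without isolated vertices. Under a random partition into $s$ parts, an edge meets all parts with probability at least $s^{-s}$. Fix a partition for which such edges carry at least this fraction of the weight. Normalize their total weight to 1, and round each degree up to a power of two, $\omega_v=2^{-g(v)}$ with $g(v)\in\mathbb Z$. Then delete the other edges. The resulting *$\eta$-template* belongs to $\mathcal A$ and satisfies

$$\sum_ey_e=1,\qquad d(v)\le\omega_v,\qquad d(v,w)\le\eta\omega_v,\qquad\sum_v\omega_v\le\sigma:=2s^{s+1}.$$

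**Parameters.** Set

$$M=\lceil4s/\epsilon^3\rceil,\qquad\kappa=\tfrac14(\epsilon/2)^s,\qquad\theta=\frac{\kappa}{4\sigma},\qquad\mu=\Big\lceil\frac{4s\ln(3/p)}{\theta\kappa}\Big\rceil.$$

Let $W_1=1$. For $j=1,\dots,M$, choose in turn:

- an $\eta_j$-template $G_j$, where $s\eta_j\le\theta^2(p4^{-W_j})^s$;
- an integer $L_j\ge\max_{v\in G_j}|g(v)|$;
- a multiple $W_{j+1}$ of $W_j$ with $W_{j+1}\ge4(L_j+W_j)$.

Put $\Lambda=W_{M+1}$ and let $N$ be a multiple of $N_0=(2\Lambda)^s/p$. None of the other parameters depends on $N$.

**Random attachment.** A *type* is a triple $(j,z,w)$, where $1\le j\le M$, $w\in\{0,\dots,2W_j-1\}^s$, and $z$ is an integer with $[z-L_j-2W_j,\ z+L_j]\subseteq[0,\Lambda)$. Let $\Gamma_0$ be the disjoint union, over all types, of $\mu N2^z/(2W_j)^s$ copies of $G_j$.

A vertex $v$ in part $i$ of a copy of type $(j,z,w)$ has scale $\ell=z+g(v)-w_i$. With probability $2^{-w_i}$ it is attached to a uniform point $\pi(v)\in P_\ell$, and otherwise it is left unattached. All these choices are independent.

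A *$j$-cell* is an interval of scales of the form $[rW_j,(r+1)W_j)$. A subset $A$ of a $(j+1)$-cell $J$ is *rich* if it has density at least $\epsilon$ in all but at most a fraction $1/(4s)$ of the $j$-cells of $J$. The first lemma is the usual energy increment argument.

**Lemma 4.** *Let the sets $A_u\subseteq\{0,\dots,\Lambda-1\}$, $u\in V$, have average density at least $4\epsilon$. Then there are $j\le M$ and a $(j+1)$-cell $J$ such that $A_u\cap J$ is rich for at least $\epsilon|V|$ indices $u$.*

*Proof.* Let $F_j(u,\ell)$ be the density of $A_u$ in the $j$-cell containing $\ell$, and take $(u,\ell)$ uniformly at random. The cells are nested, so

$$\sum_{j=1}^M\mathbb E(F_j-F_{j+1})^2=\mathbb EF_1^2-\mathbb EF_{M+1}^2\le1.$$

Choose $j$ whose term is at most $1/M$. At least a fraction $2\epsilon$ of the pairs $(u,J)$ have $F_{j+1}\ge2\epsilon$. If $A_u\cap J$ is not rich for such a pair, then $(F_j-F_{j+1})^2$ has mean at least $\epsilon^2/(4s)$ on it. This occurs for at most a fraction $4s/(M\epsilon^2)\le\epsilon$ of all pairs. Averaging over $J$ gives the claim. $\square$

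**Lemma 5.** *Fix a $(j+1)$-cell $J$ and rich sets $A_1,\dots,A_s\subseteq J$. Let $\mathcal E$ be the event that there are sets $U_{i,\ell}\subseteq P_\ell$ of size $p|P_\ell|$, for $i\le s$ and $\ell\in A_i$, such that no edge $(v_1,\dots,v_s)$ of $\Gamma_0$ has every $v_i$ attached to a point of $\bigcup_\ell U_{i,\ell}$. Then $\Pr(\mathcal E)<1/N$ for all large $N$.*

*Proof.* Write $W=W_{j+1}$. Consider only the copies of types $(j,z,w)$ with $[z-L_j-2W_j,\ z+L_j]\subseteq J$. There are between $W/2$ and $W$ such values of $z$. In each of these copies, multiply the weights $y_e$ and $\omega_v$ by $2^{-z}$. Call a vertex of part $i$ *live* if its scale lies in $A_i$, and an edge live if all its vertices are. We claim that

$$\sum_{v\text{ live}}\omega_v\le\sigma\mu NW,\qquad\sum_{e\text{ live}}y_e\ge\kappa\mu NW.\tag{5}$$

The first bound follows from the number of copies. For the second, fix an edge $(v_1,\dots,v_s)$ of $G_j$. By richness, there are at least $W/2-s\cdot W/(4s)=W/4$ values of $z$ such that each $A_i$ has density at least $\epsilon$ in the $j$-cell containing $z+g(v_i)-W_j$. As $w_i$ varies, the scale of $v_i$ runs through this entire cell. So for these $z$ the edge is live for at least a fraction $(\epsilon/2)^s$ of the vectors $w$. This proves (5).

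Suppose that $\Pr(\mathcal E)\ge1/N$. Condition on $\mathcal E$, and choose witnesses $U_{i,\ell}$ as a function of the attachments. For a live vertex $v$ of part $i$ and scale $\ell$, let $\xi_v$ indicate that $v$ is attached to a point of $U_{i,\ell}$. For sets fixed in advance and without conditioning, these indicators would be independent, with means $p_v=p2^{-w_i}$. Observe that

$$\omega_v/p_v=2^{-\ell}/p.\tag{6}$$

Order the live vertices by nondecreasing scale, and put $\hat p_v=\Pr(\xi_v=1\mid\mathcal E,\xi_{<v})$. Let $K_v$ be the expected relative entropy of Bernoulli$(\hat p_v)$ with respect to Bernoulli$(p_v)$.

The witnesses at scales at most $\ell$ can be chosen in at most $\exp(2sp2^\ell N\ln(3/p))$ ways. By a union bound, the conditional law of the corresponding indicators is pointwise at most $N$ times this number times the product law. For large $N$, its relative entropy with respect to the product law is therefore at most $3sp2^\ell N\ln(3/p)$. By the chain rule, this also bounds the sum of the $K_v$ at scale $\ell$. Using (6) and summing over $\ell\in J$,

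$$\sum_{v\text{ live}}\frac{\omega_v}{p_v}K_v\le3sNW\ln(3/p).\tag{7}$$

Now generate the conditional law of $\xi$ from independent uniform variables $r_v\in[0,1]$, by setting $\xi_v=1$ when $r_v\le\hat p_v$. Let $X=\{v:r_v\le p_v\}$, which is an independent sample, and let $Z=\{v\in X:\xi_v=0\}$. For $\hat p_v\le p_v$, the Bernoulli relative entropy is at least $(p_v-\hat p_v)^2/(2p_v)$. Since $x\le\theta p_v+x^2/(4\theta p_v)$ for every $x$, we get

$$\Pr(v\in Z)=\mathbb E(p_v-\hat p_v)^+\le\theta p_v+K_v/(2\theta).$$

By the definition of $\mathcal E$, every live edge contained in $X$ meets $Z$. Apply Lemma 1 to the live hypergraph, with $p_0=p4^{-W_j}$. Then (5) and (7) give

$$\begin{aligned}
\kappa\mu NW&\le\mathbb E\sum_e\tilde y_e\le\mathbb E\sum_{v\in Z}\tilde d(v)\le\sum_v\frac{\omega_v}{p_v}\Pr(v\in Z)+\theta\sum_v\omega_v\\
&\le2\theta\sigma\mu NW+\frac{3sNW\ln(3/p)}{2\theta}\le\Big(\frac12+\frac38\Big)\kappa\mu NW,
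\end{aligned}$$

a contradiction. $\square$

**Theorem 6.** *There is a constant $C$, depending only on $s$ and $\epsilon$, with the following property. For fixed $p$, given a multiple $N$ of $N_0$, a randomized algorithm constructs in time polynomial in $N$ a pair $(\Gamma,\pi)$ with $\Gamma\in\mathcal A$ and load at most $C\ln(3/p)$. This pair is an $(\epsilon,p)$-connector with probability tending to 1 as $N\to\infty$.*

*Proof.* Fix a point of scale $\ell$. Given $j$, $w$ and $v\in G_j$, at most one value of $z$ gives $v$ the scale $\ell$. The expected number of the corresponding copies of $v$ attached to the point is

$$\frac{\mu N2^z}{(2W_j)^s}\cdot\frac{2^{-w_i}}{2^\ell N}=\frac{\mu\,2^{-g(v)}}{(2W_j)^s}.$$

So the point receives at most $M\sigma\mu$ vertices in expectation. Call it overloaded if it receives more than $b=6M\sigma\mu$. By Chernoff's bound, this has probability at most $2^{-b}\le p/2$. There are $O(N)$ independent attachments, and changing one changes the number of overloaded points of $P_\ell$ by at most 1. By the bounded differences inequality, with probability $1-o(1)$ every $P_\ell$ has at most $p|P_\ell|$ overloaded points.

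Obtain $\Gamma$ from $\Gamma_0$ by deleting the vertices that are unattached or attached to an overloaded point, together with their edges. Then $\Gamma\in\mathcal A$, and its load is at most $b\le C\ln(3/p)$.

The number of events in Lemma 5 does not depend on $N$, so with probability $1-o(1)$ none of them occurs. Given a family as in Definition 3, apply Lemma 4 to $A_u=\{\ell:|U_u\cap P_\ell|\ge2p|P_\ell|\}$. Let $V'$ consist of the $u$ for which $A_u\cap J$ is rich. For $u_1,\dots,u_s\in V'$ and $\ell\in A_{u_i}\cap J$, choose $U_{i,\ell}\subseteq U_{u_i}\cap P_\ell$ of size $p|P_\ell|$ with no overloaded point. Since the corresponding event $\mathcal E$ does not occur, $\Gamma_0$ has the required edge, and this edge survives in $\Gamma$. $\square$

## 4 Inapproximability of Clustered-SCP

The connector lets us multiply two known hardness gaps.

**Proposition 7** (Trevisan [14])**.** *For every $\epsilon>0$ and every sufficiently large $B$, SAT reduces in polynomial time to an integer $k$ and a family $\mathcal T$ of sets of size at most $B$ with union $Y$, as follows. If the formula is satisfiable, then $k$ sets cover $Y$. Otherwise every cover has at least $(1-\epsilon)k\ln B$ sets.*

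**Proposition 8.** *Let $s\ge1$ and $\epsilon>0$. Put $\nu=1/s$ if the UGC is assumed, and $\nu=1/\max(1,s-1)$ otherwise. For some constant $D$, SAT reduces in polynomial time to a set $V$ and a family $E\subseteq V^s$, in which each vertex occurs at most $D$ times, as follows. If the formula is satisfiable, some set of at most $(\nu+\epsilon)|V|$ vertices meets every tuple. Otherwise every set of at least $\epsilon|V|$ vertices contains a tuple.*

*Proof.* For $\nu=1$, take a single vertex and the constant tuple. The case $\nu=1/(s-1)$, $s\ge3$, is the theorem of Dinur, Guruswami, Khot and Regev [6], in the bounded-degree form given with Theorem 5 of [8].

The gap under the UGC is due to Khot and Regev [10]. To obtain the degree bound, we combine the test of Bansal and Khot [3] with sparsification by expanders, as in [14]. We use the following statement [13, Theorem 4.1].

> For all $s$ and $\epsilon',\delta>0$, there are $\tau>0$ and integers $r,d$ with this property. Let $f_1,\dots,f_r:\mathbb Z_s^R\to\{0,1\}$ have means at least $\delta$, and suppose that no coordinate has degree-$d$ influence above $\tau$ on two of them. Choose $x\in\mathbb Z_s^R$ and a sequence $I$ of $\epsilon'R$ coordinates uniformly. Then the probability that all the $f_i$ vanish on $\{z:z_j=x_j\text{ for }j\notin I\}$ is at most $\delta$.

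We may assume that $\epsilon$ is rational. Take $\epsilon'=\epsilon/2$ and $\delta=\min(\epsilon/5,1/s)$. Start from a regular bipartite unique game with $R$ labels, bijections $\pi_{vw}$, completeness $1-\epsilon/(2r)$ and sufficiently small soundness. By duplicating labels, we may assume that $\epsilon'R$ is an integer.

Let $V$ consist of the *tests* $(v,w_1,\dots,w_r,x,I)$, where $v$ is a left vertex and the $w_i$ are neighbours of $v$. Such a test *queries* the pairs $(w_i,z)$ for which $z_j=x_{\pi_{vw_i}(j)}$ whenever $\pi_{vw_i}(j)\notin I$. It makes at most $Q=rs^R$ queries. Put $\beta=\epsilon/(2Q)$.

For each pair $(w,z)$, let $N_j$ be the set of tests querying $(w,z+j\mathbf 1)$, for $j\in\mathbb Z_s$. These sets have the same size. Identify each with the vertex set of an explicit bounded-degree expander in which every set of density at least $\beta$ has a neighbourhood of density above $1-\beta/s$. Put into $E$ the tuples $(u_0,\dots,u_{s-1})\in\prod_jN_j$ in which $u_1,\dots,u_{s-1}$ are adjacent to $u_0$. Each test occurs a bounded number of times. Moreover, any subsets of the $N_j$ of density at least $\beta$ span a tuple.

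In the satisfiable case, take a good labelling $L$ and colour $(w,z)$ by $z_{L(w)}$. For all but a fraction $\epsilon$ of the tests, every query has colour $x_{L(v)}$. The exceptional tests, together with those having $x_{L(v)}=0$, meet every tuple.

Conversely, suppose that $V'\subseteq V$ has density at least $\epsilon$ and contains no tuple. Set $f_w(z)=1$ if less than a fraction $\beta$ of the tests querying $(w,z)$ lie in $V'$, and $f_w(z)=0$ otherwise. Then $f_w$ takes the value 1 on every orbit $\{z+j\mathbf 1\}$, so its mean is at least $1/s$. At most $\beta Q|V|=\epsilon|V|/2$ tests of $V'$ query a 1. Hence at least a fraction $\epsilon/2$ of all tests query only zeros.

By the quoted statement, for at least a fraction $\epsilon/4$ of the choices of $(v,w_1,\dots,w_r)$, two of the $f_{w_i}$ have influential coordinates that correspond under the bijections. Each function has at most $d/\tau$ influential coordinates. Label each $w$ by a random one of them, if any, and label each $v$ through a random neighbour. In expectation this satisfies at least a fraction $\epsilon\tau^2/(4r^2d^2)$ of the constraints, which exceeds a sufficiently small soundness. $\square$

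**Theorem 9.** *Let $s$ be admissible for a hereditary class $\mathcal A$, and assume $\mathbf{NP}\not\subseteq\mathbf{BPP}$. Then $\liminf_{a\to\infty}\mathrm{thr}_{\mathcal A}(a)/\ln a\ge\max(1,s-1)$. Under the UGC, this lower limit is at least $s$.*

*Proof.* Fix $0<\epsilon<1/6$. For large $a$, put $B=\lfloor a/\ln^2a\rfloor$ and $p=1/(2B)$. Apply Propositions 7 and 8 to the same formula. We may assume $|Y|\le kB$, since otherwise the formula is unsatisfiable. By taking disjoint copies of $(Y,\mathcal T)$, we may also assume that $N=|Y|$ is a large multiple of $N_0$. Construct $(\Gamma,\pi)$ by Theorem 6, and regard $P_\ell$ as $2^\ell$ disjoint copies of $Y$, each with its own copy of $\mathcal T$.

Create a cluster $(u,T)$ for every $u\in V$ and every set $T$ in one of these copies of $\mathcal T$. Its fixed cost is $2^{-\ell}$ when $T\subseteq P_\ell$.

For each tuple $(u_1,\dots,u_s)\in E$, take a separate copy of $\Gamma$, whose edges will be elements to cover. For each vertex $v$ in its $i$-th part and each $T\ni\pi(v)$, place one duplicate of the column $v$ in the cluster $(u_i,T)$. Columns cost 0, and empty clusters are dropped. (Sufficiently small positive column costs would serve equally well.)

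The matrix arises from a direct sum of copies of $\Gamma$ by duplicating columns, so it lies in $\mathcal A$. A cluster has at most $DBC\ln(6B)$ columns. This is at most $a$ for large $a$, because $C$ and $D$ do not depend on $a$.

Suppose that the formula is satisfiable. For each $u$ in the small set meeting all tuples, and for each copy of $Y$, buy all columns of the at most $k$ clusters given by a cover of that copy. Every element is then covered, at cost at most

$$(\nu+\epsilon)|V|\Lambda k.\tag{8}$$

Suppose that the formula is unsatisfiable and that $(\Gamma,\pi)$ is a connector. Consider a selection of cost at most

$$(1-4\epsilon)(1-2\epsilon)|V|\Lambda k\ln B.\tag{9}$$

Let $U_u$ be the set of points lying in no $T$ for which $(u,T)$ is used. The cost spent on a pair $(u,\ell)$ equals the average number of sets used per copy of $Y$. By Markov's inequality, it is at most $(1-2\epsilon)k\ln B$ for at least a fraction $4\epsilon$ of the pairs. Any $h$ sets of $\mathcal T$ leave at least $(1-\epsilon)k\ln B-h$ points of $Y$ uncovered. For these pairs, therefore,

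$$|U_u\cap P_\ell|\ge2^\ell\epsilon k\ln B\ge2^\ell k\ge2p|P_\ell|.$$

The set $V'$ of Definition 3 contains a tuple $(u_1,\dots,u_s)\in E$. The copy of $\Gamma$ for this tuple has an edge with $\pi(v_i)\in U_{u_i}$ for all $i$. That element is not covered, so the optimum exceeds (9).

Dividing (9) by (8), we get $\mathrm{thr}_{\mathcal A}(a)\ge(1-6\epsilon)\ln B/(\nu+\epsilon)$. Since $\ln B\sim\ln a$ and $\epsilon$ is arbitrary, the theorem follows. $\square$

It remains to show that scattered hypergraphs are the only obstacle.

## 5 Approximation of Clustered-SCP

Let $\mathcal A$ have finite index $t$, and fix $\eta_0\in(0,1)$ such that $\mathcal A$ has no $\eta_0$-scattered $(t+1)$-uniform member. The complete $(t+1)$-uniform hypergraph on $n$ vertices is $t/(n-1)$-scattered. Hence the members of $\mathcal A$ have VC-dimension at most some constant $h$.

Fix $0<\epsilon<1/2$ and put $\theta=(1-\epsilon)/t$. The algorithm applies iterated randomized rounding, in the spirit of [4], to the relaxation (1).

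> **Begin** / Algorithm ROUND-BUNDLES /
> $U\leftarrow$ all rows; $\lambda\leftarrow\lceil(1+\epsilon)(\ln a)/\theta\rceil$
> **Repeat**
> &emsp;compute an optimal solution $z\le1$ of $\mathrm{LP}(U)$
> &emsp;select each bundle $S$ independently with probability $\min(1,\lambda z_S)$
> &emsp;remove the covered rows from $U$
> **Until** $U=\emptyset$
> **Output** the union of the selected bundles
> **End**

Since the matrix of the bundles need not belong to $\mathcal A$, the analysis returns to single columns. Put $L=1+\lfloor\log_2a\rfloor$ and fix $z$ with entries in $[0,1]$. An *atom* is a triple $\alpha=(S,v,i)$ with $v\in S$ and level $0\le i<L$. Its mass is $x_\alpha=z_S2^{-i}$.

For each row $e$ and each bundle $S$ meeting $e$, take the $i$ with $2^i\le|S\cap e|<2^{i+1}$, and choose $2^i$ atoms $(S,v,i)$ with $v\in e$. Let $\hat e$ be the set of all atoms chosen for $e$. Then $x(\hat e)=z(e)$.

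**Lemma 10.** *Put $\gamma=\epsilon/(t+2)$. Give the rows with $1\le z(e)\le2$ nonnegative weights $y_e$, of total $Y$. There are sets of atoms $B(\alpha)$, each of mass at most $\beta=8(32L/\gamma)^{t+1}/\eta_0$, such that*

$$\sum_\alpha x_\alpha\sum\{y_e:\ \alpha\in\hat e,\ x(\hat e\cap B(\alpha))\ge\theta\}\ \ge\ \gamma Y/2.\tag{10}$$

*Proof.* Discard the rows of weight 0, and define $d(\alpha)$ and $d(\alpha,\alpha')$ in the hypergraph of the sets $\hat e$. Put $\kappa=\frac14(\gamma/(32L))^{t+1}$ and $\eta=\kappa\eta_0$. Let

$$B(\alpha)=\{\alpha':d(\alpha,\alpha')\ge\eta\,d(\alpha)\}$$

if $d(\alpha)>0$, and let $B(\alpha)=\emptyset$ otherwise. In the first case $\alpha\in B(\alpha)$. Since $\sum_{\alpha'}x_{\alpha'}d(\alpha,\alpha')\le2d(\alpha)$, the mass of $B(\alpha)$ is at most $2/\eta=\beta$.

Call $\alpha\in\hat e$ *central* for $e$ if $x(\hat e\cap B(\alpha))\ge\theta$. Call $e$ *loose* if its central atoms have mass less than $\gamma$. If (10) fails, the loose rows weigh more than $Y/2$.

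Order the atoms by nondecreasing degree. A set $\alpha_0<\dots<\alpha_t$ is *separated* if $\alpha_j\notin B(\alpha_i)$ whenever $i<j$. For a loose row $e$, we claim that

$$\sum_{T\subseteq\hat e\text{ separated}}\ \prod_{\alpha\in T}x_\alpha\ge\gamma^{t+1}.\tag{11}$$

Start with the pool of non-central atoms of $\hat e$. Choose any $\alpha$ in the shortest initial segment of the pool that has mass at least $\gamma$. Remove from the pool both $B(\alpha)$ and all atoms before $\alpha$, and repeat. Each step removes mass less than $\theta+\gamma$. After at most $t$ steps, the pool still has mass at least $1-\gamma-t(\theta+\gamma)=\gamma$. Summing over all sequences of $t+1$ choices proves (11).

Form a random set $Q$ of atoms as follows. Each bundle $S$ is active independently with probability $z_S/4$. An active bundle picks a uniform level $i$, and puts each of its atoms of that level into $Q$ independently with probability $2^{-i-2}$. The *trace* of $e$ is the set of atoms of $Q$ whose column lies in $e$. The traces form a member of $\mathcal A$.

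Fix $T\subseteq\hat e$. With probability at least $1/2$, every bundle that meets $e$ and has no atom in $T$ is inactive. A bundle with $j\ge1$ atoms in $T$, necessarily all of one level $i$, contributes exactly these atoms to the trace with probability at least $\frac{z_S}{4L}\cdot2^{-(i+2)j}\cdot\frac12$. As $z_S\le1$, the trace equals $T$ with probability at least $\frac12\prod_{\alpha\in T}(x_\alpha/(32L))$.

Let $G$ consist of the traces of those rows $e$ whose trace is a separated subset of $\hat e$, with weights $y_e$. By (11), its expected weight is at least $\kappa Y$. Also $\mathbb E\sum_{\alpha\in Q}d(\alpha)\le Y/8$. So for some $Q$, the weight of $G$ exceeds $\kappa\sum_{\alpha\in Q}d(\alpha)$.

As long as some $\alpha$ has positive degree less than $\kappa d(\alpha)$ in $G$, delete its edges. Some edge survives this process. Any two atoms of a surviving edge satisfy $d(\alpha,\alpha')<\eta\min(d(\alpha),d(\alpha'))$, by separation and the choice of the order. The surviving $(t+1)$-uniform hypergraph is therefore $\eta/\kappa$-scattered. This contradicts the choice of $\eta_0$. $\square$

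The next lemma adapts the double sampling argument of Komlós, Pach and Woeginger [11].

**Lemma 11.** *Let $\lambda,\beta\ge1$, and let $B$ be a set of atoms of mass at most $\beta$. Let $R$ contain each bundle $S$ a Poisson$(\lambda z_S)$ number of times, independently. The probability that $R$ leaves uncovered some row $e$ with $x(\hat e\cap B)\ge\theta$ is at most $C_h(\lambda\beta)^{6h}\exp(-\lambda\theta)$, where $C_h$ depends only on $h$.*

*Proof.* Put $\theta'=\theta-2/\lambda$. We may assume $\theta'>0$, since otherwise the bound is trivial.

Give each occurrence of a bundle $S$ a *mark*, as follows. Draw each of its atoms $(S,v,i)\in B$ a Poisson$(\lambda2^{-i})$ number of times. The mark is the set of columns drawn, but it is erased if there were more than $r=\lambda^2\beta$ draws. The nonempty marks form a Poisson process with intensity $\lambda\nu$, where $\nu(F)=\sum_Sz_S\Pr(\text{the mark of }S\text{ is }F)$.

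We have $\sum_Sz_S\,\mathbb E(\text{number of draws for }S)\le\lambda\beta$. Hence $\nu$ has total mass at most $r$, and erasure removes mass at most $1/\lambda$.

Consider a row with $x(\hat e\cap B)\ge\theta$. The atoms of $S$ in $\hat e\cap B$ have mass $\varphi_Sz_S$, with $\varphi_S\le1$. One of them is drawn with probability $1-\exp(-\lambda\varphi_S)\ge(1-1/\lambda)\varphi_S$. So the marks meeting $e$ have $\nu$-mass at least $\theta'$. If $e$ is uncovered, no such mark appears.

Add an independent second process with intensity $\lambda^2\nu$. By Chebyshev's inequality, with probability at least $3/4$ it has at least $n_0=\lambda^2\theta'-2\lambda$ marks meeting a given such row. Thus the probability in the statement is at most $4/3$ times the probability that some row meets at least $n_0$ marks, all from the second process.

Condition on the union of the two processes, and suppose it has $n$ marks. By Sauer's lemma, the rows have at most $(rn+1)^h$ distinct traces on the columns of these marks. Each mark belongs to the first process independently with probability $1/(\lambda+1)$. So each trace contributes probability at most

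$$\exp(-n_0/(\lambda+1))\le\exp(3-\lambda\theta')=\exp(5-\lambda\theta).$$

Finally, $n$ is Poisson with mean at most $2\lambda^2r$, so $\mathbb E(rn+1)^h=O_h((\lambda\beta)^{6h})$. $\square$

**Theorem 12.** *Let $\mathcal A$ be hereditary with finite index $t$, and let $0<\epsilon<1/2$. For every sufficiently large fixed $a$, Algorithm ROUND-BUNDLES runs in expected polynomial time on instances with matrix in $\mathcal A$ and clusters of size at most $a$. Its expected cost is at most $\frac{1+\epsilon}{(1-\epsilon)^2}\,t\ln a+2$ times the value of (1) on all rows.*

*Proof.* Consider one iteration. Its selection can be coupled so as to contain the Poisson sample $R$ of Lemma 11.

First restrict attention to the rows of $U$ with $1\le z(e)<2$. Let $y^R$ be an optimal dual solution of (1) for those of these rows that $R$ leaves uncovered, extended by zeros. Thus $\sum_{e\cap S\ne\emptyset}y^R_e\le\bar c(S)$ for every bundle $S$. Apply Lemma 10 to $y=\mathbb Ey^R$. Its total $Y$ is the expected LP value of these uncovered rows.

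Let $\alpha$ be an atom of $S$. With $y^R$ in place of $y$, the inner sum in (10) is at most $\bar c(S)$, and it vanishes unless the event of Lemma 11 occurs for $B(\alpha)$. The atoms of $S$ have total mass at most $2az_S$. Therefore

$$Y\le\frac{4a}{\gamma}\,C_h(\lambda\beta)^{6h}\exp(-\lambda\theta)\sum_S\bar c(S)z_S.$$

For the rows with $2^j\le z(e)<2^{j+1}$, apply the same argument to $2^{-j}z$ and $2^j\lambda$, which define the same sample $R$. The LP value is subadditive, and $\sum_j2^{6hj}\exp(-(2^j-1)\theta)$ converges. So the set $U'$ remaining after the iteration satisfies

$$\mathbb E\,\mathrm{LP}(U')\le O\big(a(\lambda\beta)^{6h}\exp(-\lambda\theta)\big)\,\mathrm{LP}(U),$$

with a constant depending only on $\mathcal A$ and $\epsilon$. Here $\lambda\beta$ is polylogarithmic in $a$, while $a\exp(-\lambda\theta)\le a^{-\epsilon}$. For large $a$ we get $\mathbb E\,\mathrm{LP}(U')\le\epsilon\,\mathrm{LP}(U)$.

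An iteration costs at most $\lambda\,\mathrm{LP}(U)$ in expectation. The total is therefore at most $\lambda/(1-\epsilon)$ times the initial LP value. Each row survives an iteration with probability at most $\exp(-\lambda)$, so the expected number of iterations is logarithmic in the number of rows. There are at most $2^aK$ bundles, which gives the running time. $\square$

**Theorem 13.** *Let $\mathcal A$ be a hereditary class, and assume $\mathbf{NP}\not\subseteq\mathbf{BPP}$.*

1. *Under the UGC, $\mathrm{thr}_{\mathcal A}(a)/\ln a$ tends to $t(\mathcal A)\in\{1,2,\dots,\infty\}$ as $a\to\infty$.*
2. *With or without the UGC, $\mathrm{thr}_{\mathcal A}(a)=O(\log a)$ if and only if $\rho(\mathcal A)$ is finite. In that case $\mathrm{thr}_{\mathcal A}(a)\le(2\rho(\mathcal A)+o(1))\ln a$.*

*Proof.* The value of (1) is at most the optimum of Clustered-SCP, so part 1 follows from Theorems 9 and 12. If $\rho(\mathcal A)$ is finite, Theorems 2 and 12 give the upper bound in part 2. Conversely, if the threshold is $O(\log a)$, then the index is finite by Theorem 9. Theorem 12, applied with one fixed large $a$ to instances with singleton clusters and no fixed costs, then bounds $\rho(\mathcal A)$. $\square$

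## 6 Conclusion

Under the UGC and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, the effect of fixed costs on a hereditary covering class is governed asymptotically by its index. By Corollary 3, the threshold is $(1+o(1))\ln a$ for intervals and disks, and $(\delta+o(1))\ln a$ when each element lies in at most $\delta$ distinct subsets. For totally unimodular matrices it is $(2+o(1))\ln a$, although SCP is polynomial on them. In particular, the factor 2 in Theorem 13 cannot be lowered.

Two questions are left open. Our reduction uses fixed costs of many magnitudes, and we do not know whether the limit remains an integer when all fixed costs are equal. Our algorithm takes time exponential in $a$, and we do not know whether the same leading constant can be reached when $a$ is part of the input.
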